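\documentclass[reqno,12pt]{amsart}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks,linkcolor=blue,citecolor=red]{hyperref}
\newtheorem{defi}{Definition}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{theorem}{Theorem}[section]
\theoremstyle{remark}
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\fA}{\mathfrak{A}}
\newcommand{\fT}{\mathfrak{T}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\la}{\lambda}
\newcommand{\eps}{\varepsilon}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\title[Memory kernels of Volterra systems with delays]{Sharp conditions on the memory kernel of integro-differential Volterra systems with delays}
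\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study the equation $\dot x=Ax+a*Ax+Lx_t+f$ on $X\times L^p(\R_+,X)\times L^p([-r,0],X)$, where $1\le p<\infty$ and $a\in L^p(\R_+)$ is scalar. For $p>1$ and $a\in W^{1,p}$, El Kadiri, Hadd and Bounit obtained a solution semigroup for every generator $A$. We prove that if $\Re a$ is bounded below near zero, then the semigroup exists for every generator on every Banach space if and only if the variations of $a$ over consecutive unit intervals are $p$-summable. Negative singularities behave differently: all nonpositive nondecreasing kernels in $L^p$ have this property if and only if $p\ge 3/2$. For Hilbert spaces and $p=2$ we find the largest complex vector space of kernels that work for every generator. It contains nowhere differentiable functions. Whenever the semigroup exists, the system with Riemann--Stieltjes delays in state, input and output is regular in the sense of Salamon and Weiss.
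\end{abstract}

\maketitle

\section{Introduction}\label{sec:1}
Evolution equations with memory are basic models of viscoelasticity and heat conduction, and they have a large literature, see \cite{Miller}, \cite{Pruss} and the references given there. When the memory acts on the leading operator, their solvability depends delicately on the kernel.

The first part of this paper deals with the equation
\begin{equation}\label{problem}
\begin{cases}
\dot x(t)=Ax(t)+\displaystyle\int_0^t a(t-s)Ax(s)\,ds+Lx_t+f(t),& t\ge0,\\
x(0)=x^0,\quad x_0=\varphi .
\end{cases}
\end{equation}
Here $A$ generates a $C_0$-semigroup $(T(t))_{t\ge0}$ on a Banach space $X$, $1\le p<\infty$, $0<r<\infty$, and $a\in L^p(\R_+)$ is complex valued. The operator $L:W^{1,p}([-r,0],X)\to X$ is bounded, and $x_t=x(t+\cdot)|_{[-r,0]}$. On the space
\[
\cX=X\times L^p(\R_+,X)\times L^p([-r,0],X),
\]
the equation becomes the Cauchy problem for the operator
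\begin{equation}\label{generator}
\fA_{a,L}(x,f,\varphi)=\big(Ax+f(0)+L\varphi,\ a(\cdot)Ax+f',\ \varphi'\big).
\end{equation}
Its domain consists of the triples in $D(A)\times W^{1,p}(\R_+,X)\times W^{1,p}([-r,0],X)$ with $\varphi(0)=x$. El Kadiri, Hadd and Bounit \cite[Theorem 3.3]{EHB} proved that $\fA_{a,L}$ is a generator if $p>1$, $a\in W^{1,p}(\R_+)$ and $L$ is a Riemann--Stieltjes integral without mass at zero.

For $L=0$ the product space method is due to Miller \cite{Miller}, see also \cite{CG}, \cite{DS} and \cite[Section VI.7]{EN}. In this case a resolvent family is known to exist for every generator $A$ if $a$ is locally of bounded variation \cite[Section 1]{Pruss}, and also if $1+1*a$ is completely positive \cite[Section 4]{Pruss}. These two sufficient conditions are the results closest to ours. For an individual pair $(A,a)$ there is a criterion of Hille--Yosida type \cite{GP}, which involves all derivatives of the Laplace transform of the resolvent family. In Hilbert spaces, positivity conditions give solvability in weighted $L^2$-spaces \cite{Tro}. Admissibility and input-output representations have since been studied in \cite{TBF}, \cite{BT}. For $a=0$ we refer to \cite{BP}, \cite{HIR}, \cite{VV}, and to Delfour \cite{Delfour}, who found the largest class of delay operators in finite dimensions.

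We ask Delfour's question for the kernel. Call $a\in L^p(\R_+)$ \emph{universal} if $\fA_{a,L}$ is a generator for every $X$, every generator $A$, and every $L$ in the class $\cD_1$ of Definition \ref{def-delay}. This class contains all Riemann--Stieltjes integrals. Our negative results use only $L=0$ and a translation group. We show in Theorem \ref{thm-BV} that, if $\Re a$ is bounded below near zero, then
\begin{equation}\label{intro-BV}
a\text{ is universal}\quad\Longleftrightarrow\quad a\in BV_{loc}(\R_+)\ \text{ and }\ \sum_{n\ge0}|da|([n,n+1))^p<\infty .
\end{equation}
With no assumption near zero, the right-hand side holds exactly when $a$ and $-a$ are both universal. It therefore describes the largest vector space of universal kernels. The main point is necessity. In particular, among bounded kernels and among nonnegative kernels, the classical hypothesis of bounded variation cannot be weakened at all.

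Kernels tending to $-\infty$ at zero can be universal. For them we find a critical exponent (Theorems \ref{thm-generation} and \ref{thm-monotone}):
\[
\text{every nonpositive nondecreasing }a\in L^p(\R_+)\text{ is universal}\quad\Longleftrightarrow\quad p\ge\tfrac32 .
\]
The positive half requires neither complete positivity nor logarithmic convexity. We do not classify all singular kernels. What we prove in general is that a universal kernel outside the class \eqref{intro-BV} satisfies $\la\Re\hat a(\la)\to-\infty$ as $\la\to+\infty$.

Rougher kernels are allowed on better spaces. For $p=2$, all complex multiples of $a$ give a generator for every generator $A$ on every Hilbert space if and only if
\begin{equation}\label{Hilbert}
\sup_{n\in\Z}\int_n^{n+1}|\eta\,\cF a(\eta)|^2\,d\eta<\infty .
\end{equation}
This is a case of Theorem \ref{thm-space}, which treats $L^p(\R,E)$ for any Banach space $E$. A damped Weierstrass function satisfies \eqref{Hilbert}. To our knowledge, these three characterizations are new.

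The second part of the paper adds delays in the input and the output. Theorem \ref{thm-system} extends the regularity theorem \cite[Theorem 5.2]{EHB} to every kernel for which $\fA_{a,L}$ is a generator, to $p=1$, and to larger classes of delay operators. Within these classes it gives an exact criterion for regularity.

Section \ref{sec:2} collects the background and defines the classes of operators and kernels. Generation is proved in Section \ref{sec:3}, and the spectrum is computed in Section \ref{sec:4}. Section \ref{sec:5} contains the converse results, and Section \ref{sec:6} treats the control system.

\medskip
\noindent{\bf Notation}\\
Banach spaces are complex and nonzero, $\R_+=[0,\infty)$, and $D(A)$ carries the graph norm. Functions on $\R_+$ are extended by zero when they are convolved, so that $(1*u)(t)=\int_0^tu(s)\,ds$. The Dirac measure at zero is $\delta$, and $da$ is the distributional derivative of the zero extension of $a$. Thus $a\in BV_{loc}(\R_+)$ means that $da$ is a locally finite measure. We write $\hat u$ for the Laplace transform, $\cF u(\eta)=\int e^{-i\eta t}u(t)\,dt$ for the Fourier transform, and $e_\la x=e^{\la\cdot}x$. The left shift semigroup on $L^p(\R_+,X)$ is $(S(t))_{t\ge0}$. The constant $c$ may change from line to line.

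\section{Background on linear systems, delay operators and kernels}\label{sec:2}
Let $\fA$ be a closed operator on a Banach space and let $\zeta$ be locally integrable. A \emph{mild solution} of $\dot z=\fA z+\zeta$, $z(0)=z^0$, is a continuous function $z$ such that $1*z$ takes values in $D(\fA)$ and
\[
z=z^0+\fA(1*z)+1*\zeta .
\]
We use two standard facts from \cite[Section 3.1]{ABHN}.
\begin{itemize}
\item[{\bf(F1)}] $\fA$ generates a $C_0$-semigroup $\fT$ if and only if, for $\zeta=0$, each $z^0$ has exactly one mild solution. In that case the unique mild solution for general $\zeta$ is $\fT(\cdot)z^0+\fT*\zeta$.
\item[{\bf(F2)}] If $\fA$ generates $\fT$ and $\zeta$ is continuous, then $\fT*\zeta$ is of class $C^1$ if and only if it is continuous with values in $D(\fA)$. It is then a classical solution.
\end{itemize}

\begin{defi}\label{def-system}
A well-posed linear system with state space $Z$, input space $U$ and output space $Y$ is a linear map
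\[
Z\times L^p_{loc}(\R_+,U)\ni(w^0,u)\longmapsto(w,y)\in C(\R_+,Z)\times L^p_{loc}(\R_+,Y)
\]
such that $w(0)=w^0$ and, for every $\tau>0$,
\begin{itemize}
\item[{\rm(i)}] $(w(\tau),u(\tau+\cdot))$ is mapped to $(w(\tau+\cdot),y(\tau+\cdot))$,
\item[{\rm(ii)}] $\|w(\tau)\|+\|y\|_{L^p(0,\tau)}\le c_\tau(\|w^0\|+\|u\|_{L^p(0,\tau)})$.
\end{itemize}
The system is regular, with feedthrough $D_0$, if for every $v\in U$ the output for $w^0=0$ and $u\equiv v$ satisfies $\tau^{-1}\int_0^\tau y(t)\,dt\to D_0v$ as $\tau\downarrow0$.
\end{defi}
This is the usual definition, written in terms of trajectories. A regular system is represented by a generator, an admissible control operator, an admissible observation operator and its feedthrough, see \cite{Weiss} and \cite[Chapters 4 and 5]{Staffans}.

The next condition is of the kind used in the perturbation theory of delay equations, compare \cite{BP}, \cite{HIR}, \cite{VV}.

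\begin{defi}\label{def-delay}
Let $q\in\{1,p\}$. An operator $P\in\cL(W^{1,p}([-r,0],E_1),E_2)$ belongs to $\cD_q=\cD_q(E_1,E_2)$ if
\[
\Big(\int_0^1\|Pu_t\|^q\,dt\Big)^{1/q}\le c\|u\|_{L^p(-r,1)},\qquad u\in W^{1,p}([-r,1],E_1).
\]
\end{defi}
We have $\cD_p\subset\cD_1$. By Minkowski's inequality, $\cD_p$ contains $P\varphi=\int_{-r}^0d\mu(\theta)\varphi(\theta)$ for every $\mu:[-r,0]\to\cL(E_1,E_2)$ of bounded variation.

For $P\in\cD_q$, translation and density extend $u\mapsto(Pu_t)_{t\ge0}$ to a continuous map $\mathbf P:L^p_{loc}([-r,\infty),E_1)\to L^q_{loc}(\R_+,E_2)$, which commutes with left translations. It satisfies
\begin{equation}\label{delay-est}
(1*\mathbf Pu)(t)=P\int_0^tu_s\,ds,\qquad
\|\mathbf Pu\|_{L^q(0,t)}\le c_\tau\|u\|_{L^p(-r,t)}\quad(0\le t\le\tau).
\end{equation}
Indeed, $\int_0^tu_s\,ds$ has derivative $u_t-u_0$, so it depends continuously in $W^{1,p}$ on $u\in L^p(-r,t)$. This proves the identity by density. The identity shows that $\mathbf Pu|_{[0,t]}$ depends only on $u|_{[-r,t]}$, and the estimate follows.

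\begin{defi}\label{def-kernels}
We use three subsets of $L^p(\R_+)$.
\begin{itemize}
\item[{\rm(i)}] $\cV^p$ consists of the $a\in BV_{loc}(\R_+)$ with $\sum_{n\ge0}|da|([n,n+1))^p<\infty$.
\item[{\rm(ii)}] $\cK^p(X)$ consists of the $a$ such that $\|a*u'\|_{L^p(\R_+,X)}\le c\|u\|_p$ for all $u\in C_c^\infty((0,1),X)$.
\item[{\rm(iii)}] $\cM^p$ consists of the nonnegative nonincreasing $b\in L^{3/2}(\R_+)$ that vanish on $(1,\infty)$.
\end{itemize}
\end{defi}

\begin{lem}\label{lem-kernels}
\begin{itemize}
\item[{\rm(i)}] If $a\in\cK^p(X)$ and $\tau>0$, then $u\mapsto a*u$ is bounded from $L^p([0,\tau],X)$ to $W^{1,p}(\R,X)$.
\item[{\rm(ii)}] $W^{1,p}(\R_+)\subset\cV^p\subset\cK^p(X)=\cK^p(L^p(\R,X))$.
\item[{\rm(iii)}] If $X$ is a Hilbert space, then $a\in L^2(\R_+)$ lies in $\cK^2(X)$ if and only if \eqref{Hilbert} holds.
\end{itemize}
\end{lem}
\begin{proof}
(i) For $\tau=1$ use density and $\|a*u\|_p\le\|a\|_p\|u\|_1$. In general, cut $u$ into pieces supported in unit intervals and translate.

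(ii) The first inclusion follows from H\"older's inequality and the equality from Fubini's theorem. If $a\in\cV^p$ and $u\in C_c^\infty((0,1),X)$, then $a*u'=da*u$ and
\[
\|da*u\|_{L^p(n,n+1)}\le|da|((n-1,n+1))\,\|u\|_p .
\]
Summing the $p$-th powers gives the second inclusion.

(iii) By Plancherel's theorem, $2\pi\|a*u'\|_2^2=\int|\eta\cF a(\eta)|^2\|\cF u(\eta)\|^2d\eta$. For $u$ supported in $(0,1)$,
\[
\sum_{n\in\Z}\sup_{[n,n+1]}\|\cF u\|^2\le c\|\cF u\|_{W^{1,2}}^2\le c\|u\|_2^2 ,
\]
so \eqref{Hilbert} is sufficient. For necessity take $u(t)=e^{int}\chi(t)x$, where $x\neq0$, $0\le\chi\in C_c^\infty(0,1)$ and $\int\chi=1$, and use $|\cF\chi|\ge\cos1$ on $[0,1]$.
\end{proof}

\begin{example}\label{ex-Weierstrass}
The bounded function $a(t)=e^{-t}\sum_{j\ge1}2^{-j}\cos(2^jt)$ is nowhere differentiable \cite{Hardy}, so $a\notin\cV^2$. On the other hand,
\[
|\eta\cF a(\eta)|\le c\sum_{j\ge1}\frac{2^{-j}|\eta|}{1+\big||\eta|-2^j\big|}.
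\]
At most three terms have $|\eta|/2\le2^j\le2|\eta|$, and each of them is at most $2$. Every other term is at most $2^{1-j}$. Hence $a$ satisfies \eqref{Hilbert}.
\end{example}

\section{Well-posedness with rough and singular kernels}\label{sec:3}
We begin by relating \eqref{problem} to $\fA_{a,L}$ for an arbitrary kernel $a\in L^p(\R_+)$. From now on $L\in\cD_1(X,X)$.

\begin{defi}\label{def-solution}
Let $x^0\in X$, $\varphi\in L^p([-r,0],X)$ and $f\in L^1_{loc}(\R_+,X)$. A solution of \eqref{problem} is a function $x\in C(\R_+,X)$, continued by $\varphi$ on $[-r,0)$, such that $1*x\in C(\R_+,D(A))$ and
\begin{equation}\label{integrated}
x=x^0+W+a*W+1*(f+\mathbf Lx),\qquad W:=A(1*x).
\end{equation}
\end{defi}

\begin{lem}\label{lem-mild}
The operator $\fA_{a,L}$ is closed. Let $z^0=(x^0,f,\varphi)\in\cX$ and $F\in L^1_{loc}(\R_+,X)$. Then $z=(x,v,\vartheta)$ is a mild solution of $\dot z=\fA_{a,L}z+(F,0,0)$, $z(0)=z^0$, if and only if
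\begin{itemize}
\item[{\rm(i)}] $x$ solves \eqref{problem} with $f+F$ in place of $f$, and $\vartheta(t)=x_t$,
\item[{\rm(ii)}] the function $V(t):=\int_0^tS(t-\sigma)\big(f+a(\cdot)W(\sigma)\big)d\sigma$ is continuous with values in $W^{1,p}(\R_+,X)$, and $v=\dot V$.
\end{itemize}
If $W$ is of class $C^1$, then $V$ has the regularity required in {\rm(ii)}, and
\begin{equation}\label{Vdot}
\dot V(t)=S(t)f+\int_0^ta(\cdot+t-\sigma)\dot W(\sigma)\,d\sigma .
\end{equation}
\end{lem}
\begin{proof}
If $\fA_{a,L}(x,f,\varphi)=(y,g,\varphi')$, then $f'=g-a(\cdot)(y-L\varphi)+a(\cdot)f(0)$. Choose $\eps>0$ with $\int_0^\eps|a|\le\frac12$. The inequality
\[
\|f(0)\|\le\eps^{-1}\|f\|_{L^1(0,\eps)}+\|f'\|_{L^1(0,\eps)}
\]
shows that the graph norm controls $f(0)$, and hence $Ax$ and $f'$. So the graph norm is equivalent to the norm of $D(A)\times W^{1,p}\times W^{1,p}$, and $\fA_{a,L}$ is closed.

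It follows that $z$ is a mild solution exactly when $1*z=(1*x,V,H)$ is of class $C^1$ in $\cX$, is continuous in $D(A)\times W^{1,p}\times W^{1,p}$, and satisfies
\begin{align*}
x(t)&=x^0+W(t)+V(t)(0)+LH(t)+(1*F)(t),\\
\dot V(t)&=V(t)'+f+a(\cdot)W(t),\\
\dot H(t)&=H(t)'+\varphi,\qquad H(t)(0)=(1*x)(t).
\end{align*}
The last line, with $H(0)=0$, is solved by $H(t)=\int_0^tx_s\,ds$. There is no other solution, because a difference of two solutions is the orbit of $0$ under the nilpotent left shift. By (F2), the second line with $V(0)=0$ is equivalent to (ii). Explicitly,
\[
V(t)(s)=\int_0^tf(s+\sigma)\,d\sigma+\int_0^ta(s+t-\sigma)W(\sigma)\,d\sigma .
\]
The right side is continuous in $s$, so $V(t)(0)=(1*f+a*W)(t)$. By \eqref{delay-est}, the first line is now \eqref{integrated} with forcing term $f+F$. The last assertion follows from (F2) and $W(0)=0$.
\end{proof}

Next we solve the equation without delay for the kernel $-b$, where $b\in\cM^p$. The starting point is the subordination principle \cite[Section 4]{Pruss}, in its probabilistic form (compare \cite{BM}). It produces the symbol $\la(1+\hat b)$, whereas we need $\la/(1-\hat b)$. The difference is controlled by a standard smoothing estimate for Poisson distributions, and this is where the exponent $3/2$ enters.

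We write $k=\sum_{n\ge1}b^{*n}$. The series converges in $L^1(\R_+,e^{-\omega t}dt)$ for large $\omega$, and $1+\hat k=(1-\hat b)^{-1}$.

\begin{prop}\label{prop-monotone}
Let $b\in\cM^p$. There is a strongly continuous family $(R_b(t))_{t\ge0}$ in $\cL(X)$ such that, for $x^0\in X$ and $g\in L^1_{loc}(\R_+,X)$, the function $x=R_b(\cdot)x^0+R_b*g$ is the unique solution of \eqref{problem} with $a=-b$, $L=0$ and $f=g$.
\end{prop}
\begin{proof}
Let $\|T(t)\|\le Me^{\omega_0t}$ with $\omega_0\ge0$. Throughout the proof $\la$ is real and large. Let $h(y)$ be the length of the interval $\{b>y\}$. Then $b=\int_0^\infty\one_{(0,h(y))}\,dy$ almost everywhere, so
\[
\beta(\la):=\la\hat b(\la)=\int_0^\infty(1-e^{-\la h(y)})\,dy .
\]

\emph{Step 1: subordination.} By the L\'evy--Khintchine theorem \cite[Chapter III]{Bertoin} there is a subordinator $(\sigma_\tau)_{\tau\ge0}$ with unit drift such that $\mathbb Ee^{-\la\sigma_\tau}=e^{-\tau(\la+\beta(\la))}$. Its inverse $\ell_t=\inf\{\tau:\sigma_\tau>t\}$ is continuous and satisfies $\ell_t\le t$. Hence $T_b(t)x:=\mathbb E\,T(\ell_t)x$ is strongly continuous and $\|T_b(t)\|\le Me^{\omega_0t}$. For $x\in D(A)$,
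\[
T_b(t)x=x+\int_0^\infty\mathbb P(\sigma_\tau\le t)\,T(\tau)Ax\,d\tau .
\]
Taking Laplace transforms and using density, we get
\begin{equation}\label{Tb}
\hat T_b=(1+\hat b)(\la+\beta-A)^{-1}.
\end{equation}

\emph{Step 2: smoothing.} We claim that for $\tau>0$ there is $q_\tau\in L^1(\R_+)$ with
\begin{equation}\label{q}
\hat q_\tau=\la\hat b^2e^{-\tau\beta},\qquad\|q_\tau\|_1\le\frac4{3\sqrt\tau}\int_0^1b(t)^{3/2}\,dt .
\end{equation}
Let $\pi_y$ be the image under $h$ of the uniform probability measure on $(0,y)$, and put
\[
\beta_y=\int_0^y(1-e^{-\la h(y')})\,dy'=y(1-\hat\pi_y).
\]
Then $\beta_ye^{-\tau\beta_y}$ is the Laplace transform of the measure
\[
\frac1\tau\sum_{n\ge0}e^{-\tau y}\frac{(\tau y)^n}{n!}(\tau y-n)\,\pi_y^{*n}.
\]
Its total variation is at most $\sqrt{y/\tau}$, because a Poisson variable with mean $\tau y$ has variance $\tau y$. Moreover $e^{-\tau(\beta-\beta_y)}$ is the Laplace transform of a probability measure, again by the L\'evy--Khintchine theorem. Integrating $\partial_y(\beta_y^2)$ gives
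\[
\la\hat b^2e^{-\tau\beta}=2\int_0^\infty\frac{1-e^{-\la h(y)}}{\la}\cdot\beta_ye^{-\tau\beta_y}\cdot e^{-\tau(\beta-\beta_y)}\,dy .
\]
The first factor is the transform of $\one_{(0,h(y))}$. Thus the integrand is the transform of an $L^1$-function of norm at most $h(y)\sqrt{y/\tau}$. This function is strongly measurable in $(y,\tau)$ by Pettis' theorem, since $L^1$ is separable and Laplace transforms separate its points. As $\int_0^\infty h(y)\sqrt y\,dy=\frac23\int b^{3/2}$, the claim follows.

\emph{Step 3: correction of the symbol.} Let $C_\omega$ be the Banach space of continuous $u:\R_+\to X$ with $\sup_te^{-\omega t}\|u(t)\|<\infty$. Define
\[
(N_0u)(t)=\int_0^tT(\tau)(q_\tau*u)(t-\tau)\,d\tau,\qquad Nu=(\delta+k)*N_0u .
\]
By \eqref{q}, $N_0$ acts on $C_\omega$ with norm at most $c(\omega-\omega_0)^{-1/2}$. So $\|N\|<1$ for large $\omega$. Furthermore,
\[
\widehat{Nu}=\frac{\la\hat b^2}{1-\hat b}(\la+\beta-A)^{-1}\hat u,\qquad
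\la+\beta+\frac{\la\hat b^2}{1-\hat b}=\frac{\la}{1-\hat b}.
\]
Together with \eqref{Tb}, this shows that $u=(I+N)^{-1}T_b(\cdot)x^0$ satisfies
\[
\Big(\frac{\la}{1-\hat b}-A\Big)\hat u=(1+\hat b)x^0 .
\]
Set $R_b(\cdot)x^0=\sum_{n\ge0}b^{*2n}*u$, which multiplies the transform by $(1-\hat b^2)^{-1}$. The family $R_b$ is strongly continuous and exponentially bounded, and
\begin{equation}\label{Rb}
\hat R_b=\big(\la-(1-\hat b)A\big)^{-1}.
\end{equation}

\emph{Step 4: the equation.} Put $W_b=(\delta+k)*(R_b-I)$. By \eqref{Rb}, $A\hat R_b/\la=\hat W_b$. Since $A$ is closed, uniqueness of Laplace transforms gives $A(1*R_b)=W_b$. Also $R_b=I+W_b-b*W_b$. Applying these identities to $x^0$ and convolving them with $g$ proves existence.

For uniqueness, let $x$ be a solution with zero data. Replacing $x$ by $(\mu-A)^{-1}x$, we may assume that $x\in C(\R_+,D(A))$. Then $x=\kappa*Ax$, where $\kappa=1-1*b$. By \eqref{Rb}, $R_b$ commutes with $(\mu-A)^{-1}$, so $I=R_b-\kappa*R_bA$ on $D(A)$. Hence $1*x=R_b*(x-\kappa*Ax)=0$.
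\end{proof}

We can now prove the generation theorem.

\begin{theorem}\label{thm-generation}
Let $1\le p<\infty$, let $A$ generate a $C_0$-semigroup on $X$, and let $L\in\cD_1(X,X)$. Assume that
\[
a=a_1-b,\qquad a_1\in\cK^p(X),\quad b\in\cM^p .
\]
Then $\fA_{a,L}$ generates a $C_0$-semigroup on $\cX$. For all data as in Definition \ref{def-solution}, the equation \eqref{problem} has a unique solution, and
\begin{equation}\label{vcf}
x(t)=R(t)x^0+\int_0^tR(t-s)\big((\mathbf Lx)(s)+f(s)\big)\,ds ,
\end{equation}
where $R(t)$ is the upper left entry of the semigroup generated by $\fA_{a,0}$. In particular, $a_1-b$ is universal whenever $a_1\in\cV^p$ and $b\in\cM^p$.
\end{theorem}
\begin{proof}
By Lemma \ref{lem-kernels}(i), $a_1*W=1*(a_1*W)'$ for every continuous $W$. Hence, by Proposition \ref{prop-monotone}, the solutions of \eqref{integrated} correspond to the functions $g\in L^1_{loc}(\R_+,X)$ with
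\begin{equation}\label{fixed}
g=f+(a_1*W)'+\mathbf Lx,
\end{equation}
where
\[
x=R_b(\cdot)x^0+R_b*g\ \text{ on }\R_+,\qquad x_0=\varphi,\qquad W=(\delta+k)*(x-x^0-1*g).
\]
The right side of \eqref{fixed} is affine in $g$. Its linear part $\Gamma$ is obtained by taking zero data. In that case $\|x(s)\|+\|W(s)\|\le c_\tau\|g\|_{L^1(0,s)}$ for $s\le\tau$. Lemma \ref{lem-kernels}(i), applied to $\one_{[0,t]}W$, and \eqref{delay-est} give
\[
\|\Gamma g\|_{L^1(0,t)}^p\le c_\tau\int_0^t\|g\|_{L^1(0,s)}^p\,ds,\qquad t\le\tau .
\]
By iteration, $\|\Gamma^n\|^p\le(c_\tau\tau)^n/n!$ on $L^1([0,\tau],X)$. So \eqref{fixed} has a unique solution on every interval $[0,\tau]$, and \eqref{problem} is uniquely solvable.

Now let $f\in L^p(\R_+,X)$. By (F1) and Lemma \ref{lem-mild}, generation follows once we know that $V$ is continuous in $W^{1,p}(\R_+,X)$. We have
\[
V(t)=\int_0^tS(\sigma)f\,d\sigma+S(t)\big(a_1*(\one_{[0,t]}W)\big)-V_b(t),
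\]
where $V_b(t)(s)=\int_0^tb(s+\sigma)W(t-\sigma)\,d\sigma$. The first term is continuous in $W^{1,p}$. So is the second, by Lemma \ref{lem-kernels}(i) and the strong continuity of $S$ on $W^{1,p}$. The third is continuous in $L^p$. To differentiate it in $s$, extend $W$ by zero and use the function $h$ from the previous proof:
\begin{align*}
V_b(t)(s)&=\int_{\{h>s\}}\int_0^{h(y)-s}W(t-\sigma)\,d\sigma\,dy,\\
\partial_sV_b(t)(s)&=-\int_{\{h>s\}}W(t+s-h(y))\,dy .
\end{align*}
The set $\{h>s\}$ has measure at most $b(s)$. Therefore $\partial_sV_b(t)\in L^p$ and
\[
\|\partial_sV_b(t)-\partial_sV_b(t')\|_p\le\|b\|_p\sup_{\sigma\ge0}\|W(t-\sigma)-W(t'-\sigma)\| .
\]
The extension of $W$ is continuous because $W(0)=0$. Thus the right side tends to zero as $t'\to t$, and $\fA_{a,L}$ is a generator.

Finally, $W_R=A(1*R)$ is strongly continuous and $R=I+W_R+a*W_R$. Hence the right side of \eqref{vcf} solves the equation without delay and with forcing term $f+\mathbf Lx$. So does $x$, and uniqueness gives \eqref{vcf}. The last assertion follows from Lemma \ref{lem-kernels}(ii).
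\end{proof}

\section{The spectrum}\label{sec:4}
The converse results need a formula for the resolvent that is valid for every kernel in $L^p$. It comes from the usual elimination, as in \cite{BP} and \cite[Section VI.7]{EN}, which also removes the auxiliary restrictions on $\la$ in \cite[Theorem 4.1]{EHB}. For $\Re\la>0$ put
\[
\Delta(\la)=\la-(1+\hat a(\la))A-Le_\la:D(A)\to X .
\]

\begin{prop}\label{prop-spectrum}
For $a\in L^p(\R_+)$ and $L\in\cD_1(X,X)$,
\[
\sigma(\fA_{a,L})=\{\Re\la\le0\}\cup\{\Re\la>0:\ \Delta(\la)\text{ is not bijective}\}.
\]
On the resolvent set, the upper left entry of $(\la-\fA_{a,L})^{-1}$ is $\Delta(\la)^{-1}$.
\end{prop}
\begin{proof}
Let $\Re\la>0$. The last two components of $(\la-\fA_{a,L})(x,f,\varphi)=(y,g,\chi)$, together with $\varphi(0)=x$, are equivalent to
\[
f=\int_0^\infty e^{-\la\sigma}S(\sigma)(g+a(\cdot)Ax)\,d\sigma,\qquad\varphi=e_\la x+J_\la\chi,
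\]
where $(J_\la\chi)(\theta)=\int_\theta^0e^{\la(\theta-\sigma)}\chi(\sigma)\,d\sigma$. The first component then reads $\Delta(\la)x=y+\hat g(\la)+LJ_\la\chi$. This proves the assertions for $\Re\la>0$.

If $\Re\la<0$ and $0\ne x\in D(A)$, then $(x,f,e_\la x)$ is an eigenvector for
\[
f(s)=e^{\la s}(\la x-Ax-Le_\la x)-\int_0^se^{\la(s-\sigma)}a(\sigma)Ax\,d\sigma .
\]
The spectrum is closed, so it also contains the imaginary axis.
\end{proof}

\section{Sharpness of the conditions on the kernel}\label{sec:5}
Our test operator is $A=d/d\xi$ on a Lebesgue space over $\R$. It generates the group $T(t)x=x(\cdot+t)$. Whenever $\fA_{a,0}$ is a generator, $R(t)$ denotes the upper left entry of its semigroup. The first lemma holds for any generator $A$ and will control $a$ at infinity.

\begin{lem}\label{lem-tail}
Assume that $\fA_{a,0}$ is a generator and that
\begin{equation}\label{local}
\|a*u'\|_{L^1(0,2)}\le c\sup_{[0,2]}\|u\|\qquad\text{for }u\in C^1([0,2],X),\ u(0)=0 .
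\end{equation}
Then
\begin{equation}\label{tail}
\int_0^\infty\Big\|\int_0^2a(s+2-\sigma)T(\sigma)Ax^0\,d\sigma\Big\|^pds\le c\|x^0\|^p,\qquad x^0\in D(A).
\end{equation}
\end{lem}
\begin{proof}
For $x(t)=T(t)x^0$ we have $W(t)=T(t)x^0-x^0$, which is of class $C^1$. Lemma \ref{lem-mild} applies with $f=0$, $\varphi=0$ and $F=-a*\dot W$. By (F1) and \eqref{local},
\[
\|\dot V(2)\|_p\le c\big(\|x^0\|+\|F\|_{L^1(0,2)}\big)\le c\|x^0\| .
\]
In view of \eqref{Vdot}, this is \eqref{tail}.
\end{proof}

The second lemma gives local information. For large $\Re\la$ put
\[
\psi(\la)=-\frac{\la\hat a(\la)}{1+\hat a(\la)},\qquad\text{so that}\qquad\la+\psi(\la)=\frac{\la}{1+\hat a(\la)}.
\]
Let $M_\omega$ be the convolution algebra of measures $\nu$ on $\R_+$ with finite norm $\int e^{-\omega t}d|\nu|(t)$.

\begin{lem}\label{lem-measure}
Assume that $\fA_{a,0}$ is a generator for $A=d/d\xi$ on $L^1(\R)$. Then there are $\omega>0$ and $\nu\in M_\omega$ such that $\hat\nu(\la)=e^{-\psi(\la)}$ for $\Re\la\ge\omega$.
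\end{lem}
\begin{proof}
Choose $\omega>1$ with $\|R(t)\|\le Me^{(\omega-1)t}$ and $\int_0^\infty e^{-\omega t}|a(t)|\,dt\le\frac12$. Then $\Re(\la+\psi(\la))>0$ for real $\la\ge\omega$. Let
\[
x_n=n\one_{(0,1/n)},\qquad y_n=(\delta+a)*R(\cdot)x_n .
\]
The functions $e^{-\omega t}y_n(t,\xi)$ form a bounded sequence in $L^1(\R_+\times\R)$. By Proposition \ref{prop-spectrum}, $\hat y_n=(\la+\psi-A)^{-1}x_n$. Thus, for almost every $\xi>0$, all $n$ and all rational $\la>\omega$,
\[
\int_0^\infty e^{-\la t}y_n(t,-\xi)\,dt=e^{-\xi(\la+\psi(\la))}\,n\int_0^{1/n}e^{-\tau(\la+\psi(\la))}\,d\tau .
\]
By Fatou's lemma, for almost every $\xi>0$ a subsequence of $y_n(\cdot,-\xi)$ is bounded in $M_\omega$. A weak$^*$ cluster point $\mu_\xi\in M_\omega$ satisfies $\hat\mu_\xi=e^{-\xi(\la+\psi)}$ for rational $\la>\omega$, and hence for $\Re\la\ge\omega$. Choose $\xi\in(0,1)$ such that both $\mu_\xi$ and $\mu_{1-\xi}$ exist. Their convolution $\mu$ has transform $e^{-\la-\psi}$.

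Let $0<\theta<1$. The function $e^{\theta\la}\hat\mu(\la)$ is of exponential type on $\Re\la\ge\omega$ and bounded on the boundary line. It is also bounded on $[\omega,\infty)$, since $\psi(\la)=o(\la)$ there. By the Phragm\'en--Lindel\"of theorem in the two quadrants, it is bounded on the half-plane. The Paley--Wiener theorem, applied to $e^{\theta\la}\hat\mu(\la)/\la$, gives $\mu([0,t])=0$ for almost every $t<\theta$. So $\mu$ is carried by $[1,\infty)$, and its translate by $-1$ is the required measure.
\end{proof}

We come to the main result of the paper.

\begin{theorem}\label{thm-BV}
Let $1\le p<\infty$ and $a\in L^p(\R_+)$. Consider the statements
\begin{itemize}
\item[{\rm(i)}] $a\in\cV^p$,
\item[{\rm(ii)}] $a$ is universal,
\item[{\rm(iii)}] $\fA_{a,0}$ is a generator for $A=d/d\xi$ on $L^1(\R)$.
\end{itemize}
Then {\rm(i)}$\Rightarrow${\rm(ii)}$\Rightarrow${\rm(iii)}. Moreover {\rm(iii)} implies that either {\rm(i)} holds or
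\begin{equation}\label{singular}
\lim_{\la\to+\infty}\la\Re\hat a(\la)=-\infty .
\end{equation}
In particular, the three statements are equivalent if $\Re a$ is essentially bounded below near zero. For any $a\in L^p(\R_+)$, the kernels $a$ and $-a$ are both universal if and only if $a\in\cV^p$.
\end{theorem}
\begin{proof}
Theorem \ref{thm-generation} gives (i)$\Rightarrow$(ii), and (ii)$\Rightarrow$(iii) is trivial. Assume (iii) and take $\nu$ from Lemma \ref{lem-measure}. By dominated convergence,
\[
\gamma:=\nu(\{0\})=\lim_{\la\to+\infty}e^{-\psi(\la)} .
\]
If $\gamma=0$, then
\[
\Re\psi(\la)=-\frac{\la\Re\hat a(\la)+\la|\hat a(\la)|^2}{|1+\hat a(\la)|^2}\longrightarrow+\infty .
\]
Since $\hat a(\la)\to0$, this implies \eqref{singular}.

Suppose that $\gamma\ne0$. Write $\nu=\gamma(\delta+\nu_1)$, where $\nu_1(\{0\})=0$. After increasing $\omega$, the norm of $\nu_1$ in $M_\omega$ is less than one. The logarithmic series then yields $\varrho\in M_\omega$ with $e^{-\hat\varrho}=e^{-\psi}$. The continuous function $\psi-\hat\varrho$ takes values in $2\pi i\Z$, so it is constant. Adding a multiple of $\delta$ to $\varrho$, we obtain $\psi=\hat\varrho$. This says that $\la\hat a=-\hat\varrho(1+\hat a)$, that is,
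\[
da=-\varrho-\varrho*a .
\]
Hence $a\in BV_{loc}(\R_+)$.

Now \eqref{local} holds, because $a*u'=da*u$. Apply \eqref{tail} with $x^0=\chi_n$, a smooth approximate identity in $L^1(\R)$. The inner integral equals $a_s*\chi_n'$, where $a_s=a(s+2+\cdot)\one_{(-2,0)}$. It converges to $a_s'$ in distributions, so
\[
\liminf_{n\to\infty}\|a_s*\chi_n'\|_1\ge|da|((s,s+2)).
\]
Fatou's lemma gives $\int_0^\infty|da|((s,s+2))^p\,ds<\infty$. Since $[j,j+1)\subset(s,s+2)$ for $j-1<s<j$, we conclude that $a\in\cV^p$.

Finally, \eqref{singular} fails if $\Re a$ is bounded below near zero, and it cannot hold for both $a$ and $-a$.
\end{proof}

Both requirements in the definition of $\cV^p$ can fail for bounded continuous kernels. The kernel of Example \ref{ex-Weierstrass} is not universal, although for $p=2$ it gives a generator on every Hilbert space. The smooth kernel $e^{-t}\sin(e^{2t})$ is not universal either, because its variations are not $p$-summable.

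We turn to monotone kernels. The counterexample below rests on the double limit property of Fourier--Stieltjes transforms, which goes back to Eberlein \cite{Eberlein} and Grothendieck \cite{Grothendieck}.

\begin{theorem}\label{thm-monotone}
\begin{itemize}
\item[{\rm(i)}] Let $3/2\le p<\infty$. A real monotone kernel $a\in L^p(\R_+)$ is universal if and only if $a(0+)\ne+\infty$.
\item[{\rm(ii)}] There is a nonpositive nondecreasing kernel $a$ with compact support such that, for every $1\le p<3/2$, $a\in L^p(\R_+)$ and $\fA_{a,0}$ is not a generator for $A=d/d\xi$ on $L^1(\R)$.
\end{itemize}
\end{theorem}
\begin{proof}
(i) A monotone function in $L^p(\R_+)$ tends to zero at infinity. If $a$ is nonincreasing, then $a\ge0$, and $a\in\cV^p$ exactly when $a(0+)<\infty$. So Theorem \ref{thm-BV} applies. If $a$ is nondecreasing, then $a\one_{(1,\infty)}\in\cV^p$, and $-a\one_{(0,1]}\in\cM^p$ because $p\ge3/2$. So Theorem \ref{thm-generation} applies.

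(ii) For $j\ge1$ put
\[
\eps_j=2^{-3^j},\qquad t_j=2^{-j}\eps_j^3,\qquad\eta_j=\pi\eps_j^{-2},
\]
and let $a=-b$, where $b=\sum_{j\ge1}\eps_jt_j^{-1}\one_{(0,t_j)}$. The $j$-th term has $L^p$-norm $2^{j(1-1/p)}\eps_j^{3/p-2}$, which is summable for $p<3/2$. We have
\[
\beta(\la):=\la\hat b(\la)=\sum_{n\ge1}\frac{\eps_n}{t_n}(1-e^{-\la t_n}),\qquad\psi=\beta+\frac{\beta^2}{\la-\beta}.
\]
Suppose that $\fA_{a,0}$ is a generator, and take $\omega$ and $\nu$ from Lemma \ref{lem-measure}.

Fix $\la$ with $\Re\la\ge\omega$ and $m\in\{1,2\}$, and let $\la_j=\la+im\eta_j$. We split the series for $\beta(\la_j)$ into three parts, using $|1-e^{-z}|\le|z|$ and $|1-e^{-z}-z|\le|z|^2/2$ for $\Re z\ge0$.
\begin{itemize}
\item For $n<j$, the number $\eta_jt_n/\pi=2^{2\cdot3^j-3^{n+1}-n}$ is an even integer. So these terms are the same as in $\beta(\la)$, and their sum tends to $\beta(\la)$.
\item The term $n=j$ equals $\eps_j\la_j+O(\eps_jt_j\eta_j^2)=im\pi/\eps_j+O(2^{-j})$.
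\item The terms $n>j$ contribute $O(\eta_j\eps_{j+1})=O(\eps_j)$.
\end{itemize}
Consequently
\[
\beta(\la_j)=\beta(\la)+\frac{im\pi}{\eps_j}+o(1),\qquad\frac{\beta(\la_j)^2}{\la_j-\beta(\la_j)}\longrightarrow im\pi .
\]
As $1/\eps_j$ is an even integer, it follows that
\[
e^{-\beta(\la+im\eta_j)}\to e^{-\beta(\la)},\qquad\hat\nu(\la+im\eta_j)\to(-1)^me^{-\beta(\la)} .
\]
The numbers $G_{jn}=\hat\nu(\omega+i\eta_j+2i\eta_n)$ therefore satisfy
\begin{equation}\label{double}
\lim_j\lim_nG_{jn}=e^{-\beta(\omega)},\qquad\lim_n\lim_jG_{jn}=-e^{-\beta(\omega)} .
\end{equation}
On the other hand, $G_{jn}=\int e^{-i\eta_jt}e^{-2i\eta_nt}e^{-\omega t}\,d\nu(t)$. Along subsequences, $e^{-i\eta_jt}$ and $e^{-2i\eta_nt}$ have weak limits $g_1$ and $g_2$ in $L^2(e^{-\omega t}|\nu|)$. Both iterated limits then equal $\int g_1g_2e^{-\omega t}\,d\nu$. This contradicts \eqref{double}.
\end{proof}

The last result of this section shows that the class $\cK^p$ is also optimal.

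\begin{theorem}\label{thm-space}
Let $1\le p<\infty$, let $E$ be a Banach space, $X=L^p(\R,E)$ and $a\in L^p(\R_+)$. The following are equivalent:
\begin{itemize}
\item[{\rm(i)}] $a\in\cK^p(E)$,
\item[{\rm(ii)}] $\fA_{\alpha a,L}$ is a generator for all $\alpha\in\C$, all generators $A$ on $X$ and all $L\in\cD_1(X,X)$,
\item[{\rm(iii)}] $\fA_{\alpha a,0}$ is a generator for $A=d/d\xi$ on $X$ and all $\alpha\in\{\pm1,\pm i\}$.
\end{itemize}
In particular, for $p=2$, the kernels satisfying \eqref{Hilbert} form the largest complex subspace of $L^2(\R_+)$ whose elements make $\fA_{a,L}$ a generator for all generators $A$ on all Hilbert spaces and all $L\in\cD_1$.
\end{theorem}
\begin{proof}
By Lemma \ref{lem-kernels} and Theorem \ref{thm-generation}, only (iii)$\Rightarrow$(i) needs proof. We work in the Banach algebra $\mathfrak M$ of continuous scalar Fourier multipliers on $L^p(\R,E)$. Its norm is invariant under translation of the symbol and dominates the supremum norm. Let $R_\alpha$ be the family $R$ for the kernel $\alpha a$. Choose $M\ge1$ and $\omega>0$ with $\|R_\alpha(t)\|\le Me^{\omega t}$ for the four values of $\alpha$.

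Put $\kappa=1+\alpha(1*a)$. If $\cF x^0\in C_c^\infty(\R,E)$, then $\|A^nx^0\|$ grows at most geometrically, by Bernstein's inequality. So $\sum_{n\ge0}(\kappa^{*n}*1)(t)A^nx^0$ converges in $D(A)$, locally uniformly in $t$. It solves \eqref{integrated} for the kernel $\alpha a$, with $f=0$, $L=0$ and $W\in C^1$. By Lemma \ref{lem-mild} it equals $R_\alpha(t)x^0$. Thus $R_\alpha(t)$ is the multiplier with symbol
\[
s(t,\eta)=\sum_{n\ge0}(\kappa^{*n}*1)(t)(i\eta)^n .
\]
In particular $|s(t,\eta)|\le Me^{\omega t}$. The relation $s=1+i\eta\,\kappa*s$ gives
\[
\big(\la-i\eta(1+\alpha\hat a(\la))\big)\hat s(\la,\eta)=1,\qquad\Re\la>\omega .
\]

Fix $\rho>2\omega$ with $\int_0^\infty e^{-\rho t}|a(t)|\,dt\le1/(8M)$, and put
\[
m_0(\eta)=\hat a(\rho+i\eta),\qquad m(\eta)=(\rho+i\eta)m_0(\eta).
\]
Then $\|m_0\|_{\mathfrak M}\le1/(8M)$. Let $\Re\mu=\rho$ and $|\Im\mu|\le\rho$. The operator $\int_0^\infty e^{-\mu t}T(-t)R_\alpha(t)\,dt$ has norm at most $2M/\rho$, and its symbol is
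\[
\hat s(\mu+i\eta,\eta)=\big(\mu-\alpha i\eta\,\hat a(\mu+i\eta)\big)^{-1}.
\]
Replacing $\eta$ by $\eta-\Im\mu$, we obtain
\[
\big\|(\mu-\alpha m+\alpha\mu m_0)^{-1}\big\|_{\mathfrak M}\le\frac{2M}\rho,\qquad\text{while}\qquad\|\alpha\mu m_0\|_{\mathfrak M}\le\frac{\rho}{4M}.
\]
By a Neumann series, $\mu-\alpha m$ has no zeros and $\|(\mu-\alpha m)^{-1}\|_{\mathfrak M}\le4M/\rho$.

The points $\zeta=\mu/\alpha$ fill the boundary of the square $\Sigma=\{|\Re\zeta|<\rho,\ |\Im\zeta|<\rho\}$. So the continuous function $m$ never meets $\partial\Sigma$. Since $|m(0)|<\rho$, it takes all its values in $\Sigma$. The map $\zeta\mapsto(\zeta-m)^{-1}$ is bounded from $\partial\Sigma$ to $\mathfrak M$, hence continuous by the resolvent identity. Cauchy's formula now gives
\[
m=\frac1{2\pi i}\int_{\partial\Sigma}\zeta(\zeta-m)^{-1}\,d\zeta\in\mathfrak M .
\]
In other words,
\begin{equation}\label{weighted}
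\|e^{-\rho\cdot}(a*u')\|_p\le c\|e^{-\rho\cdot}u\|_p
\end{equation}
for compactly supported $u\in W^{1,p}(\R,E)$. By Fubini's theorem the same holds for $X$-valued $u$. This implies \eqref{local}, on extending $u$ affinely to $[2,3]$ with $u(3)=0$.

Finally, apply \eqref{tail} with $x^0=u\in C_c^\infty((0,1),E)$. At a point $\xi\in(-1,0)$ the inner integral has the value
\[
\int_0^2a(s+2-\sigma)u'(\xi+\sigma)\,d\sigma=(a*u')(s+2+\xi).
\]
Hence $\|a*u'\|_{L^p(2,\infty)}\le c\|u\|_p$. The bound on $(0,2)$ follows from \eqref{weighted}, so $a\in\cK^p(E)$.
\end{proof}

\section{Input and output delays and Salamon--Weiss regularity}\label{sec:6}
Let $U$ and $Y$ be Banach spaces. We consider the system
\begin{equation}\label{system}
\begin{cases}
\dot x(t)=Ax(t)+(a*Ax)(t)+Lx_t+Ku_t+f(t),&t\ge0,\\
x(0)=x^0,\quad x_0=\varphi,\quad u_0=\chi,\\
y(t)=Cx_t+Du_t,&t\ge0,
\end{cases}
\end{equation}
where
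\begin{equation}\label{operators}
L\in\cD_1(X,X),\quad K\in\cD_1(U,X),\quad C\in\cD_p(X,Y),\quad D\in\cD_p(U,Y).
\end{equation}
Suppose that $\fA_{a,L}$ generates a semigroup $\fT$. Let $z^0=(x^0,f,\varphi)\in\cX$, $\chi\in L^p([-r,0],U)$ and $u\in L^p_{loc}(\R_+,U)$. Continue $u$ by $\chi$ and set
\begin{equation}\label{state}
z(t)=\fT(t)z^0+\int_0^t\fT(t-s)\big((\mathbf Ku)(s),0,0\big)\,ds .
\end{equation}
By Lemma \ref{lem-mild}, the first component $x$ of $z$ solves the state equation in \eqref{system}, and the third component is $x_t$. The state and the output of the system are
\[
w(t)=(z(t),u_t)\in\tilde\cX:=\cX\times L^p([-r,0],U),\qquad y=\mathbf Cx+\mathbf Du .
\]

\begin{theorem}\label{thm-system}
Let $1\le p<\infty$ and assume \eqref{operators}. Suppose that $\fA_{a,L}$ is a generator, as is the case for the kernels of Theorem \ref{thm-generation}. Then \eqref{system} is a well-posed linear system on $\tilde\cX,U,Y$. It is regular if and only if the limit
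\begin{equation}\label{feedthrough}
D_0v=\lim_{\tau\downarrow0}D\big((1+\cdot/\tau)_+v\big)
\end{equation}
exists for every $v\in U$, and then $D_0$ is its feedthrough. In particular, if $D$ is the Riemann--Stieltjes integral with respect to a function $\mu$ of bounded variation, the system is regular and $D_0=\mu(0)-\mu(0-)$.
\end{theorem}
\begin{proof}
The function $w$ is continuous and $w(0)=(z^0,\chi)$. Since $\mathbf K$ commutes with left translations, \eqref{state} shows that the initial state $w(\tau)$ and the input $u(\tau+\cdot)$ produce the state $w(\tau+\cdot)$. The histories contained in $w(\tau)$ are $x_\tau$ and $u_\tau$, so the corresponding output is $y(\tau+\cdot)$. By \eqref{delay-est} and \eqref{state},
\[
\sup_{t\le\tau}\|z(t)\|\le c_\tau\big(\|z^0\|+\|u\|_{L^p(-r,\tau)}\big).
\]
This bounds $\|w(\tau)\|$ and $\|x\|_{L^p(-r,\tau)}$, and then \eqref{delay-est} bounds $\|y\|_{L^p(0,\tau)}$. Thus the system is well-posed in the sense of Definition \ref{def-system}.

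Now let $w(0)=0$ and $u\equiv v$ on $\R_+$. Then $x$ is continuous and vanishes on $[-r,0]$. By H\"older's inequality and \eqref{delay-est}, as $\tau\downarrow0$,
\[
\Big\|\frac1\tau\int_0^\tau(\mathbf Cx)(t)\,dt\Big\|\le c\,\tau^{-1/p}\|x\|_{L^p(0,\tau)}\le c\sup_{[0,\tau]}\|x\|\longrightarrow0 .
\]
The identity in \eqref{delay-est} gives
\[
\frac1\tau\int_0^\tau(\mathbf Du)(t)\,dt=D\big((1+\cdot/\tau)_+v\big).
\]
This proves the criterion \eqref{feedthrough}. In the Riemann--Stieltjes case, integration by parts turns the last expression, for $\tau<r$, into $\mu(0)v-\tau^{-1}\int_{-\tau}^0\mu(\theta)v\,d\theta$. This tends to $(\mu(0)-\mu(0-))v$.
\end{proof}

\end{document}
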